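\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Moreau's decomposition and the semi-smooth Newton method for simplicial cones in Hilbert space
\thanks{{\it Subject Classification.} Primary 90C33; Secondary 46B15, 46C05.
{\it Key words and phrases.} Metric projection, simplicial cone, hereditary completeness, Parseval's identity.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
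\maketitle

\begin{abstract}
In finite dimensions, the projection onto a simplicial cone is given by a nonsmooth equation which has a unique solution and nonsingular semi-smooth Newton matrices. We determine how these two properties are related for a cone generated by a Markushevich basis of a Hilbert space. Uniqueness holds, for all signs of the generators, exactly when every vector can be recovered from its formal expansion with multipliers in $[0,1]$. The Newton method is well defined exactly when this can be done with multipliers in $[-\varepsilon,1]$, for every $\varepsilon>0$. It follows that a Markushevich basis is hereditarily complete if and only if Parseval's identity holds whenever its series converges absolutely. It is also shown that $\varepsilon$ cannot be taken to be zero: there are cones, as nearly orthogonal as is possible, on which the method is well defined and stops at a point which is not the projection.
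\end{abstract}

\section{Introduction}

A simplicial cone in $\R^m$ is generated by a basis, and its polar is generated by the negatives of the dual basis. Several methods of projection are built on this observation (see e.g. \cite{ENN,FN}). Ferreira and N\'emeth \cite{FN} combined it with Moreau's decomposition \cite{Moreau} to express the projection of $z$ onto $A\R^m_+$ through the equation $(A^\top A-I)x^++x=A^\top z$, which they solved by a semi-smooth Newton method. Later work weakened the hypothesis for convergence and admitted other finite dimensional cones (see e.g. \cite{BBFN,ABH}). Cones with infinitely many generators occur in best approximation with nonnegative coefficients. Qiu and Wang \cite{QW} described the projection onto such a cone when its elements are sums of convergent series.

The approach of \cite{FN} rests on two facts, which are proved there independently of each other: the equation has only one solution \cite[Lemma 4]{FN}, and all the Newton matrices are nonsingular \cite[Lemma 5]{FN}. With infinitely many generators either of them can fail. In this paper we ask whether they stand or fall together. In particular, \emph{if the Newton method is always well defined, must a point at which it stops give the projection?}

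The answer is no, but only just. Let $\{a_i\}$ be the generators and $\{b_i\}$ the biorthogonal sequence, both assumed complete. Consider approximating a vector $y$ by finite sums $\sum_i t_i\ip{y}{b_i}a_i$, with multipliers $t_i$ which may depend on $y$.
\begin{itemize}
\item The first fact holds, for all signs of the generators, if and only if multipliers in $[0,1]$ suffice (Theorem~\ref{th:moreau}).
\item The second fact holds if and only if multipliers in $[-\varepsilon,1]$ suffice for every $\varepsilon>0$. This is also equivalent to the validity of $\ip{y}{g}=\sum_i\ip{y}{b_i}\ip{a_i}{g}$ whenever the series converges absolutely (Theorem~\ref{th:newton}).
\item The second fact does not imply the first, even if $\|a_i\|\|b_i\|\le1+\varepsilon_i$ for a prescribed positive sequence with $\sum_i\varepsilon_i=\infty$. If $\sum_i\varepsilon_i<\infty$, then both hold (Theorem~\ref{th:example}).
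\end{itemize}

The second fact turns out to be a classical property from spectral synthesis, called \emph{hereditary completeness}; one also says that $\{a_i\}$ is a \emph{strong} Markushevich basis (see e.g. \cite{Markus,Ruckle,HMVZ,BBB}). Its standard characterization is that the approximation above is possible with \emph{unrestricted} multipliers. It is known that the multipliers cannot in general be chosen independently of $y$, or even for two vectors at once \cite{LW,KLP}. Theorem~\ref{th:newton} shows that they can nevertheless always be confined to $[-\varepsilon,1]$. We prove this also in real Banach spaces, and we extend the criterion by Parseval's identity to complex Hilbert spaces.

Approximation with multipliers in $[0,1]$ was considered by Terenzi \cite{Terenzi}, who constructed a system with this property in every separable Banach space. The example closest to ours is due to Tselishchev \cite{Tselishchev}. It satisfies the same bound on $\|a_i\|\|b_i\|$ and is not hereditarily complete, whereas ours has to retain hereditary completeness. Theorem~\ref{th:moreau} is an elementary counterpart of the sign reversal characterization of $P$-matrices (see \cite{CPS}). The main results are Theorems~\ref{th:newton}, \ref{th:example} and \ref{th:ext}, which to our knowledge are new.

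\section{Preliminaries}

Let $H$ be a separable infinite dimensional Hilbert space, real except in Section~\ref{sec:ext}, and let $\N=\{1,2,\dots\}$. A family in $H$ is \emph{complete} if only $0$ is orthogonal to all its members. We write $\cone\{y_i\}$ for the closure of the set of finite nonnegative combinations of the $y_i$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. The \emph{polar} of a closed convex cone $K$ is
\[
K^\perp:=\{g\in H:\ip{g}{y}\le0\mbox{ for all }y\in K\}.
\]
We have $K^{\perp\perp}=K$ and, by Moreau's theorem \cite{Moreau}, $z=P_K(z)+P_{K^\perp}(z)$ for all $z\in H$. For a sequence $x=(x^i)\in\R^\N$, the sequences $x^+$, $x^-$ and $\sgn(x)$ are defined componentwise.

Throughout the paper $\{a_i\}_{i\in\N}$ is a \emph{Markushevich basis}. This means that it is complete and that there is a complete sequence $\{b_i\}_{i\in\N}$ with $\ip{a_i}{b_i}=1$ and $\ip{a_i}{b_j}=0$ for $i\ne j$. We call
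\[
K:=\cone\{a_i\}
\]
a \emph{simplicial cone}. The \emph{coefficients} of $y\in H$ are the numbers $y^i:=\ip{y}{b_i}$. They determine $y$, but the expansion $\sum_iy^ia_i$ need not converge. If $c\in\R^\N$ is the coefficient sequence of a vector $y$, then we put $Ac:=y$; otherwise $Ac$ is undefined. We also put $A^\top y:=(\ip{y}{a_i})_{i\in\N}$. For finitely many generators these are the matrix with columns $a_i$ and its transpose. The two problems of \cite{FN} now read as follows.

\begin{problem}[{\bf projection}]\label{prob:p}
Given $z\in H$, find $P_K(z)$.
\end{problem}

\begin{problem}[{\bf nonsmooth equation}]\label{prob:e}
Given $z\in H$, find $x\in\R^\N$ such that $Ax^+$ is defined and
\begin{equation}\label{eq:main}
\left(A^\top A-I\right)x^++x=A^\top z.
\end{equation}
\end{problem}

Given closed intervals $I_i\subset\R$ containing $0$, the associated \emph{box} is the closure of the set of finite sums $\sum_ic_ia_i$ with $c_i\in I_i$. The cone $K$ is a box. So is
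\[
Z(y,T):=\overline{\Big\{\sum_{i=1}^nt_iy^ia_i~:~n\in\N,\ t_1,\dots,t_n\in T\Big\}},
\]
where $y\in H$ and $T$ is a closed interval containing $0$. In this case $I_i=y^iT$.

\begin{lemma}\label{lem:box}
Let $C$ be the box associated with the intervals $I_i$.
\begin{enumerate}[(i)]
\item If $y\notin C$, then there are $p\in C$ and $g\in H$ such that
\begin{equation}\label{eq:support}
0\le\ip{g}{p}=\max_{w\in C}\ip{g}{w}<\ip{g}{y}.
\end{equation}
\item If $p\in C$ maximizes $\ip{g}{\cdot}$ over $C$, in particular if $p=P_C(y)$ and $g=y-p$, then
\[
p^i\in I_i,\qquad(c-p^i)\ip{g}{a_i}\le0\quad\mbox{for all }c\in I_i,\ i\in\N.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $p=P_C(y)$ and $g=y-p$, and note that $0\in C$. In (ii), $p^i\in I_i$ by continuity. For $c\in I_i$, the continuous map $w\mapsto w+(c-w^i)a_i$ preserves the set of finite sums defining $C$, and hence preserves $C$. Comparing the values of $\ip{g}{\cdot}$ at $p$ and at its image gives the inequality.
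\end{proof}

\section{Moreau's decomposition for simplicial cones in Hilbert space}

The first lemma shows that the solution of Problem~\ref{prob:p} always yields a solution of Problem~\ref{prob:e}. Thus only uniqueness is in question.

\begin{lemma}\label{lem:sol}
The map $x\mapsto p=Ax^+$ is a bijection from the solutions of \eqref{eq:main} onto the vectors $p\in H$ satisfying
\begin{equation}\label{eq:lcp}
p^i\ge0,\qquad\ip{z-p}{a_i}\le0,\qquad p^i\ip{z-p}{a_i}=0,\qquad i\in\N.
\end{equation}
The projection $P_K(z)$ satisfies \eqref{eq:lcp}.
\end{lemma}
\begin{proof}
With $p=Ax^+$, equation \eqref{eq:main} says that $A^\top(z-p)=-x^-$. This implies \eqref{eq:lcp} and $x^i=p^i+\ip{z-p}{a_i}$. Conversely, if $p$ satisfies \eqref{eq:lcp}, then the last formula defines a solution with $Ax^+=p$. For $p=P_K(z)$, apply Lemma~\ref{lem:box}(ii) with $g=z-p$, first with $c=p^i+1$ and then with $c=0$.
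\end{proof}

For $d=(d^i)\in[0,1]^\N$ define
\[
J_d:=\left(A^\top A-I\right)\diag(d)+I
\]
on the sequences $x$ for which $A\diag(d)x$ is defined. In finite dimensions these matrices form the Clarke generalized Jacobian at $0$ of the left hand side of \eqref{eq:main}.

\begin{lemma}\label{lem:ker}
The operator $J_d$ is injective if and only if $\{d^ia_i+(1-d^i)b_i\}_{i\in\N}$ is complete.
\end{lemma}
\begin{proof}
The equality $J_dx=0$ means that some $r\in H$ satisfies
\[
r^i=d^ix^i,\qquad\ip{r}{a_i}=-(1-d^i)x^i,\qquad i\in\N.
\]
These relations are equivalent to $\ip{r}{d^ia_i+(1-d^i)b_i}=0$ and $x^i=r^i-\ip{r}{a_i}$ for all $i$. They also show that $x=0$ if and only if $r=0$.
\end{proof}

For $s\in\{-1,1\}^\N$, the sequence $\{s^ia_i\}$ is a Markushevich basis with biorthogonal sequence $\{s^ib_i\}$. Let $K_s:=\cone\{s^ia_i\}$. The next theorem tells when the finite dimensional form of Moreau's decomposition is valid for all these cones.

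\begin{theorem}\label{th:moreau}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item for all $s$ and all $z\in H$, equation \eqref{eq:main} for the generators $\{s^ia_i\}$ has exactly one solution;
\item $K_s^\perp=-\cone\{s^ib_i\}$ for all $s$;
\item $J_d$ is injective for all $d\in[0,1]^\N$;
\item $y\in Z(y,[0,1])$ for all $y\in H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). The polar of $-\cone\{s^ib_i\}$ is $\{z:s^iz^i\ge0\mbox{ for all }i\}$, which contains $K_s$. If $z$ is in this set, then both $z$ and $P_{K_s}(z)$ satisfy \eqref{eq:lcp} for the generators $\{s^ia_i\}$, so $z\in K_s$. Thus the set equals $K_s$, and taking polars gives (ii).

(ii)$\Rightarrow$(iii). Let $r$ be orthogonal to all $d^ia_i+(1-d^i)b_i$. Then $r^i\ip{r}{a_i}\le0$, so we can choose $s$ with $s^i\ip{r}{a_i}\le0\le s^ir^i$ for all $i$. The first inequalities give $r\in K_s^\perp=-\cone\{s^ib_i\}$. The second ones then give $\ip{r}{r}\le0$, and Lemma~\ref{lem:ker} applies.

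(iii)$\Rightarrow$(iv). Let $p$ be the projection of $y$ onto $Z(y,[0,1])$ and $r=y-p$. Lemma~\ref{lem:box}(ii) with $c=y^i$ gives $r^i\ip{r}{a_i}\le0$. Hence $d^i\ip{r}{a_i}+(1-d^i)r^i=0$ for some $d^i\in[0,1]$, and $r=0$ by Lemma~\ref{lem:ker}.

(iv)$\Rightarrow$(i). Statement (iv) does not change with the signs, so it is enough to treat $K$. A solution exists by Lemma~\ref{lem:sol}. If $p$ and $q$ satisfy \eqref{eq:lcp} and $r=p-q$, then
\[
r^i\ip{r}{a_i}=p^i\ip{z-q}{a_i}+q^i\ip{z-p}{a_i}\le0.
\]
By (iv), $\|r\|^2$ is a limit of finite sums $\sum_it_ir^i\ip{a_i}{r}$ with $t_i\ge0$. Therefore $r=0$.
\end{proof}

\section{Semi-smooth Newton method in Hilbert space}

Starting from $x_0\in\R^\N$, the \emph{semi-smooth Newton iteration} of \cite{FN} is
\begin{equation}\label{eq:newton}
J_{d_k}x_{k+1}=A^\top z,\qquad d_k:=\sgn(x_k^+),\qquad k=0,1,2,\dots.
\end{equation}
It involves only the operators $J_d$ with $d\in\{0,1\}^\N$. For $S\subset\N$, let $L_S$ be the closed linear span of $\{a_i\}_{i\in S}$ and $\Pi_S$ the orthogonal projection onto $L_S$. Put $S_k:=\{i:x_k^i>0\}$. One solution of \eqref{eq:newton} is given by
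\begin{equation}\label{eq:step}
p_{k+1}:=\Pi_{S_k}z,\qquad x_{k+1}^i=
\begin{cases}
p_{k+1}^i&\mbox{if }i\in S_k,\\
\ip{z-p_{k+1}}{a_i}&\mbox{if }i\notin S_k.
\end{cases}
\end{equation}
Indeed, $p_{k+1}^i=0$ for $i\notin S_k$, so $A\diag(d_k)x_{k+1}=p_{k+1}$, and $\ip{z-p_{k+1}}{a_i}=0$ for $i\in S_k$.

We say that the method is \emph{well defined} if every step has only one solution, for every $z$ and $x_0$. By Lemma~\ref{lem:ker}, this means that the mixed system
\begin{equation}\label{eq:mixed}
\{a_i\}_{i\in S}\cup\{b_i\}_{i\notin S}
\end{equation}
is complete for every $S\subset\N$, which is the definition of \emph{hereditary completeness}. In that case
\begin{equation}\label{eq:strong}
L_S=\{y\in H:y^i=0\mbox{ for all }i\notin S\},
\end{equation}
because for $y$ in the right hand side, $y-\Pi_Sy$ is orthogonal to \eqref{eq:mixed}. Taking $S=\{i:y^i\ne0\}$, we obtain
\begin{equation}\label{eq:disjoint}
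y^i\ip{a_i}{g}=0\ \mbox{ for all }i\quad\Longrightarrow\quad\ip{y}{g}=0.
\end{equation}

The next theorem shows that this qualitative property comes arbitrarily close to item (iv) of Theorem~\ref{th:moreau}.

\begin{theorem}\label{th:newton}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item the semi-smooth Newton method is well defined, that is, $\{a_i\}$ is hereditarily complete;
\item $y\in Z(y,[-\varepsilon,1])$ for all $y\in H$ and all $\varepsilon>0$;
\item $\ip{y}{g}=\sum_{i=1}^\infty\ip{y}{b_i}\ip{a_i}{g}$ for all $y,g\in H$ for which the series converges absolutely.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). We first bound the multipliers from below only, by showing that
\begin{equation}\label{eq:half}
y\in Z(y,[-\delta,\infty))\qquad\mbox{for all }y\in H,\ \delta>0.
\end{equation}
Suppose not, and take $p$ and $g$ as in \eqref{eq:support} for this box. If $p^i+\delta y^i\ne0$, then $y^i\ne0$ and $p^i$ is an interior point of $I_i=y^i[-\delta,\infty)$. In that case Lemma~\ref{lem:box}(ii) gives $\ip{g}{a_i}=0$. Hence \eqref{eq:disjoint} applies to $p+\delta y$ and yields
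\[
\ip{g}{p}+\delta\ip{g}{y}=0.
\]
This contradicts $0\le\ip{g}{p}<\ip{g}{y}$ and proves \eqref{eq:half}.

Next, for all $r,g\in H$,
\begin{equation}\label{eq:onesign}
r^i\ip{a_i}{g}\le0\ \mbox{ for all }i,\quad\sum_i|r^i\ip{a_i}{g}|<\infty\quad\Longrightarrow\quad\ip{r}{g}\le0.
\end{equation}
Indeed, on $Z(r,[-\delta,\infty))$ the functional $\ip{\cdot}{g}$ is at most $\delta\sum_i|r^i\ip{a_i}{g}|$, and by \eqref{eq:half} this box contains $r$ for every $\delta>0$.

Now suppose that $y\notin Z(y,[-\varepsilon,1])$, where we may assume $\varepsilon\le1$. Take $p$ and $g$ as in \eqref{eq:support} for this box, and let $r=y-p$, so that $\ip{r}{g}>0$. Lemma~\ref{lem:box}(ii) with $c=y^i$ gives
\[
r^i\ip{a_i}{g}\le0,\qquad|r^i|\le2|y^i|.
\]
The multipliers $t_i=\varepsilon\sgn(y^i\ip{a_i}{g})$ belong to $[-\varepsilon,1]$. By the maximality in \eqref{eq:support},
\[
\varepsilon\sum_{i=1}^n|y^i\ip{a_i}{g}|\le\ip{g}{p},\qquad n\in\N.
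\]
Thus both hypotheses of \eqref{eq:onesign} hold, which contradicts $\ip{r}{g}>0$.

(ii)$\Rightarrow$(iii). Taking $\varepsilon=1$, we get
\begin{equation}\label{eq:abs}
|\ip{y}{g}|\le\sum_{i=1}^\infty|y^i\ip{a_i}{g}|,\qquad y,g\in H.
\end{equation}
Applying this to $y-\sum_{i\le n}y^ia_i$ in place of $y$ gives
\[
\Big|\ip{y}{g}-\sum_{i\le n}y^i\ip{a_i}{g}\Big|\le\sum_{i>n}|y^i\ip{a_i}{g}|,
\]
and (iii) follows as $n\to\infty$.

(iii)$\Rightarrow$(i). If $r$ is orthogonal to \eqref{eq:mixed}, then all terms of the series for $\ip{r}{r}$ vanish, so $r=0$.
\end{proof}

\begin{remark}
By item (ii), if $\{a_i\}$ is hereditarily complete, then the finite combinations of the $a_i$ lying in a set such as $\{y:|y^i|\le\rho_i\mbox{ for all }i\}$ or $\{y:\sum_i\rho_i|y^i|\le1\}$, with $\rho_i\ge0$, are dense in that set. We will see in Section~\ref{sec:example} that this can fail for the one-sided constraints $y^i\ge0$.
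\end{remark}

To describe the Newton sequence we need a uniform version of \eqref{eq:strong}. It is a compactness statement, closely related to a criterion of Prokofyev \cite{Prokofyev} for hereditary completeness in terms of the projections $\Pi_S$. Let $V_n:=\{y\in H:y^1=\dots=y^n=0\}$ and
\[
\gamma_n(z):=\max_{S\subset\{1,\dots,n\}}\left(\dist(z,L_S)^2-\dist(z,L_S+V_n)^2\right).
\]
We identify the subsets of $\N$ with the points of the compact space $\{0,1\}^\N$.

\begin{lemma}\label{lem:dini}
If $\{a_i\}$ is hereditarily complete, then for every $z\in H$ we have $\gamma_n(z)\to0$, and the map $S\mapsto\Pi_Sz$ is norm continuous.
\end{lemma}
\begin{proof}
For $S\subset\N$ put $S(n)=S\cap\{1,\dots,n\}$. The subspaces $L_{S(n)}$ increase and their union is dense in $L_S$. The closed subspaces
\[
L_{S(n)}+V_n=\{y:y^i=0\mbox{ for all }i\le n,\ i\notin S\}
\]
decrease, and their intersection is $L_S$ by \eqref{eq:strong}. Hence
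\[
f_n(S):=\dist(z,L_{S(n)})^2-\dist(z,L_{S(n)}+V_n)^2
\]
decreases to $0$ for each $S$. Each $f_n$ is continuous, so Dini's theorem gives $\gamma_n(z)=\max f_n\to0$. Since $\|\Pi_Sz-\Pi_{S(n)}z\|^2\le f_n(S)$, the map $S\mapsto\Pi_Sz$ is a uniform limit of continuous maps.
\end{proof}

The following proposition takes the place of \cite[Propositions 1 and 2]{FN}.

\begin{proposition}\label{pr:compact}
Suppose that the method is well defined. Then the sequence $\{p_k\}$ in \eqref{eq:step} is relatively compact in norm, and each of its accumulation points has the form $\Pi_Sz$. If $\{p_k\}$ converges, in particular if $d_{k+1}=d_k$ for some $k$, then its limit satisfies \eqref{eq:lcp}. Under the conditions of Theorem~\ref{th:moreau}, this limit is $P_K(z)$.
\end{proposition}
\begin{proof}
The set $\{\Pi_Sz:S\subset\N\}$ is compact by Lemma~\ref{lem:dini}, which proves the first assertion. If $d_{k+1}=d_k$, then the iterates are constant from the index $k+1$ on. Suppose that $p_k\to p$. Then
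\[
x_k^i=p_k^i+\ip{z-p_k}{a_i}\longrightarrow x^i:=p^i+\ip{z-p}{a_i}.
\]
Considering separately $x^i>0$, $x^i<0$ and $x^i=0$, we see that $p_{k+1}^i=d_k^ix_{k+1}^i\to(x^i)^+$. Thus $p^i=(x^i)^+$ and $\ip{z-p}{a_i}=-(x^i)^-$, which gives \eqref{eq:lcp}. The last assertion follows from Lemma~\ref{lem:sol} and Theorem~\ref{th:moreau}(i).
\end{proof}

The conditions of Theorem~\ref{th:moreau} clearly hold if all expansions converge. The next proposition gives another class, on which the method converges globally. It includes the generators $a_i=e_i-e_{i+1}$ of $\ell^2$, which do not form a Schauder basis. The proof uses two classical devices: truncation in Dirichlet spaces \cite{BD}, and the monotonicity of the iteration for $M$-matrices \cite{HIK}.

\begin{proposition}
If $\ip{a_i}{a_j}\le0$ for all $i\ne j$, then the conditions of Theorem~\ref{th:moreau} hold, and $p_k\to P_K(z)$ in norm for every $z$ and every starting point.
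\end{proposition}
\begin{proof}
For finite sums the hypothesis gives $\|\sum_i|c_i|a_i\|\le\|\sum_ic_ia_i\|$. A bounded sequence in $H$ whose coefficients converge is weakly convergent. Approximating $y\in H$ by finite sums, we therefore find a vector $|y|$ with coefficients $|y^i|$ and norm at most $\|y\|$. So the coefficientwise maximum $y\vee w$ and minimum $y\wedge w$, namely $\frac12(y+w\pm|y-w|)$, exist and have norm at most $\|y\|+\|w\|$.

If finite sums $y_n$ converge to $y$, then the vectors $(y_n\wedge(y\vee0))\vee(y\wedge0)$ are bounded, belong to $Z(y,[0,1])$, and their coefficients converge to those of $y$. Since this box is weakly closed, item (iv) of Theorem~\ref{th:moreau} holds. By item (iii), the method is well defined.

Let $k\ge1$ and $r=p_{k+1}-p_k$. Of the numbers $p_k^i$ and $\ip{z-p_k}{a_i}$, one is $x_k^i$ and the other is $0$. Hence
\[
\ip{r}{a_i}=\ip{z-p_k}{a_i}\ge0\quad(i\in S_k),\qquad r^i=-p_k^i\ge0\quad(i\notin S_k).
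\]
Thus $w=\frac12(|r|-r)$ satisfies $w^i\ip{a_i}{r}\ge0$ for all $i$, and item (iv) gives $\ip{w}{r}\ge0$. On the other hand,
\[
\ip{w}{r}+\|w\|^2=\tfrac14\left(\big\||r|\big\|^2-\|r\|^2\right)\le0.
\]
So $w=0$, that is, each sequence $\{p_k^i\}_{k\ge1}$ is nondecreasing. Consequently $\{p_k\}$ has at most one accumulation point, and Proposition~\ref{pr:compact} completes the proof.
\end{proof}

\section{Nearly orthogonal cones with false solutions}\label{sec:example}

We now show that Theorem~\ref{th:newton} is false for $\varepsilon=0$. The number $\|a_i\|\|b_i\|$ is the reciprocal of the sine of the angle between $a_i$ and the closed span of the other generators. It equals $1$ for all $i$ exactly when the generators are orthogonal.

\begin{theorem}\label{th:example}
Let $\{\varepsilon_i\}$ be a sequence of positive numbers.
\begin{enumerate}[(i)]
\item If $\sum_i\varepsilon_i=\infty$, then there are a hereditarily complete Markushevich basis with $\|a_i\|\|b_i\|\le1+\varepsilon_i$ for all $i$, and a unit vector $z$, such that
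\begin{equation}\label{eq:reversal}
\ip{z}{a_i}<0<\ip{z}{b_i},\qquad i\in\N.
\end{equation}
For this $z$ we have $P_K(z)=0$. However, from any $x_0$ with positive components, the semi-smooth Newton method stops at a solution $x_1$ of \eqref{eq:main} with $Ax_1^+=z$.
\item If $\sum_i\varepsilon_i<\infty$, then every Markushevich basis with $\|a_i\|\|b_i\|\le1+\varepsilon_i$ for all $i$ satisfies the conditions of Theorem~\ref{th:moreau}.
\end{enumerate}
\end{theorem}

We begin with the construction for item (i), where we may assume that $\varepsilon_n\le1$ for all $n$. Define
\[
\tau_1:=0,\qquad\delta_n:=\tfrac12e^{-3\tau_n}\ln(1+\varepsilon_n),\qquad\tau_{n+1}:=\tau_n+\delta_n.
\]
Then $0<\delta_n<1$. Moreover $\tau_n\to\infty$, since a bound on $\tau_n$ would make $\sum_n\delta_n$ diverge. Put
\[
\sigma_n:=e^{-\tau_n},\qquad\theta_n:=1-e^{-\delta_n}\in[\delta_n/2,\delta_n],\qquad\varphi(\tau):=\tau\sin\ln(1+\tau),
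\]
and define $\alpha_n,\beta_n>0$ by
\[
\alpha_n^2:=\theta_ne^{-\tau_n+\varphi(\tau_n)},\qquad\beta_n^2:=\theta_ne^{-\tau_n-\varphi(\tau_n)}.
\]
These numbers satisfy
\begin{equation}\label{eq:ab}
\alpha_n\beta_n=\theta_n\sigma_n=\sigma_n-\sigma_{n+1},\qquad\alpha_n^2,\beta_n^2\le\delta_n,\qquad\sum_n\alpha_n^2=\sum_n\beta_n^2=\infty.
\end{equation}
Only the divergence needs an argument. The functions $-\tau\pm\varphi(\tau)$ are $3$-Lipschitz on $[0,\infty)$, so the two sums are at least $\frac12e^{-3}\int_0^\infty e^{-\tau\pm\varphi(\tau)}\,d\tau$. Both integrals diverge, because each of these Lipschitz exponents has arbitrarily large zeros.

Let $e_0,e_1,\dots$ be an orthonormal basis of $H$. For $n\in\N$ set
\[
u_n:=e_0+\sum_{k=1}^{n-1}\alpha_ke_k,\qquad v_n:=e_0-\sum_{k=1}^{n-1}\beta_ke_k,
\]
\begin{equation}\label{eq:system}
a_n:=e_n+\frac{\beta_n}{\sigma_n}u_n,\qquad b_n:=\frac{\sigma_ne_n-\alpha_nv_n}{\sigma_{n+1}}.
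\end{equation}

\begin{lemma}\label{lem:bi}
The sequences \eqref{eq:system} are biorthogonal, and $\|a_n\|\|b_n\|\le1+\varepsilon_n$ for all $n$.
\end{lemma}
\begin{proof}
By \eqref{eq:ab}, $\ip{u_m}{v_n}=\sigma_{\min\{m,n\}}$. Hence, for $m>n$, the vector $a_n$ is orthogonal to $e_m$ and $v_m$, and $b_n$ is orthogonal to $e_m$ and $u_m$. Thus $\ip{a_n}{b_m}=\ip{a_m}{b_n}=0$. Also $\ip{a_n}{b_n}=(\sigma_n-\alpha_n\beta_n)/\sigma_{n+1}=1$.

Both $\|u_n\|^2$ and $\|v_n\|^2$ are at most $1+\tau_n\le e^{\tau_n}$. Therefore
\[
\|a_n\|^2\le1+\delta_ne^{3\tau_n},\qquad\|b_n\|^2\le e^{2\delta_n}\left(1+\delta_ne^{3\tau_n}\right),
\]
and $\|a_n\|\|b_n\|\le\exp(2\delta_ne^{3\tau_n})=1+\varepsilon_n$.
\end{proof}

The next lemma is the main step of the construction. Its cases $S=\N$ and $S=\emptyset$ show that \eqref{eq:system} defines a Markushevich basis.

\begin{lemma}\label{lem:hc}
For the sequences \eqref{eq:system}, the system \eqref{eq:mixed} is complete for every $S\subset\N$.
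\end{lemma}
\begin{proof}
Let $r=\sum_{k\ge0}h_ke_k$ be orthogonal to \eqref{eq:mixed}. Put $\eta_n=\ip{r}{u_n}$ and $\xi_n=\ip{r}{v_n}/\sigma_n$, so that
\[
\xi_1=\eta_1=h_0,\qquad\eta_{n+1}=\eta_n+\alpha_nh_n,\qquad\sigma_{n+1}\xi_{n+1}=\sigma_n\xi_n-\beta_nh_n.
\]
The orthogonality relations and \eqref{eq:ab} give
\begin{equation}\label{eq:rec}
\begin{array}{lll}
h_n=\alpha_n\xi_n,&\quad\xi_{n+1}=\xi_n,&\quad\mbox{if }n\notin S,\\[1mm]
h_n=-\beta_n\eta_n/\sigma_n,&\quad\eta_{n+1}/\sigma_{n+1}=\eta_n/\sigma_n,&\quad\mbox{if }n\in S.
\end{array}
\end{equation}
If $h_0=0$, then $r=0$ by induction. So assume that $h_0=1$; we will reach a contradiction.

By induction, $\xi_n$ and $\eta_n/\sigma_n$ are positive and nondecreasing, hence at least $1$. In both cases of \eqref{eq:rec}, the product $\Phi_n:=\xi_n\eta_n$ satisfies $\Phi_{n+1}=\Phi_n+h_n^2$. Thus
\[
1\le\Phi_n\le M:=\|r\|^2,\qquad0\le\ln(\Phi_{n+1}/\Phi_n)\le h_n^2.
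\]
Let $\ell_n:=-\tau_n+\varphi(\tau_n)+\ln(\xi_n/\eta_n)$. The definitions of $\alpha_n$ and $\beta_n$ yield
\begin{equation}\label{eq:ell}
\theta_ne^{\ell_n}=\frac{\alpha_n^2\xi_n^2}{\Phi_n}\ge\frac{\alpha_n^2}{M},\qquad
\theta_ne^{-\ell_n}=\frac{\beta_n^2\eta_n^2}{\sigma_n^2\Phi_n}\ge\frac{\beta_n^2}{M}.
\end{equation}
By \eqref{eq:rec}, one of the two numbers $\theta_ne^{\pm\ell_n}$ equals $h_n^2/\Phi_n$. Hence
\begin{equation}\label{eq:cost}
\theta_ne^{-|\ell_n|}\le h_n^2.
\end{equation}

We claim that $\{\ell_n\}$ is bounded above or bounded below. We have $\xi_n/\eta_n=\xi_n^2/\Phi_n=\Phi_n/\eta_n^2$. So, by \eqref{eq:rec}, the increment of $\ln(\xi_n/\eta_n)$ is $-\ln(\Phi_{n+1}/\Phi_n)$ if $n\notin S$, and $2\delta_n+\ln(\Phi_{n+1}/\Phi_n)$ if $n\in S$. It follows that
\[
|\ell_{n+1}-\ell_n|\le5\delta_n+h_n^2\le5+M.
\]
Let $\bar\ell_n$ be the point of $[-1,1]$ nearest to $\ell_n$. If $\bar\ell_{n+1}\ne\bar\ell_n$, then $|\ell_n|\le6+M$, and \eqref{eq:cost} gives $\delta_n\le2\theta_n\le2e^{6+M}h_n^2$. Therefore
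\[
\sum_n|\bar\ell_{n+1}-\bar\ell_n|\le\left(10e^{6+M}+1\right)\sum_nh_n^2<\infty,
\]
and $\{\bar\ell_n\}$ converges. If the limit is less than $1$, then $\{\ell_n\}$ is bounded above. Otherwise it is bounded below. This proves the claim.

If $\{\ell_n\}$ is bounded above, then $e^{\ell_n}$ is at most a constant multiple of $e^{-|\ell_n|}$, so \eqref{eq:ell} and \eqref{eq:cost} imply $\sum_n\alpha_n^2<\infty$. If it is bounded below, then in the same way $\sum_n\beta_n^2<\infty$. Both conclusions contradict \eqref{eq:ab}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:example}.}
(i) Use Lemmas~\ref{lem:bi} and \ref{lem:hc}, and take $z=-e_0$. Then $\ip{z}{a_n}=-\beta_n/\sigma_n$ and $\ip{z}{b_n}=\alpha_n/\sigma_{n+1}$, which proves \eqref{eq:reversal}. In particular $z\in K^\perp$, so $P_K(z)=0$. If $S_0=\N$, then \eqref{eq:step} gives $p_1=z$ and $x_1^i=z^i>0$. Thus $d_1=d_0$, and $x_1$ solves \eqref{eq:main} with $Ax_1^+=z$.

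(ii) Such a system is known to be a Riesz basis (see \cite[Chapter VI]{GK}); we include the short argument. Rescale so that $\|a_i\|=1$. Then $\kappa:=\sum_i\|a_i-b_i\|^2=\sum_i(\|b_i\|^2-1)$ is finite. For finite sums $y=\sum_ic_ia_i$ and $w=\sum_ic_ib_i$, with $\|c\|^2=\sum_ic_i^2$, we have
\[
\ip{y}{w}=\|c\|^2,\qquad\|y\|^2+\|w\|^2=2\|c\|^2+\|y-w\|^2\le(2+\kappa)\|c\|^2.
\]
Hence $(2+\kappa)^{-1/2}\|c\|\le\|y\|\le(2+\kappa)^{1/2}\|c\|$. So every vector is the sum of its expansion, and item (iv) of Theorem~\ref{th:moreau} holds.\hfill$\Box$

\begin{remark}
For the same cone and the point $e_0$, the iteration started from $S_0=\N$ alternates between $\N$ and $\emptyset$. Cycles of length two cannot occur in finite dimensions, since $A^\top A$ is then a $P$-matrix \cite{BG}. Also, all terms of $\sum_i\ip{e_0}{b_i}\ip{a_i}{e_0}$ are negative, so no rearrangement of this series has the sum $\|e_0\|^2$. Thus a strong Markushevich basis with $\sup_i\|a_i\|\|b_i\|<\infty$ need not be a Steinitz basis in the sense of \cite{Terenzi}.
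\end{remark}

\section{Banach spaces and complex scalars}\label{sec:ext}

Hereditary completeness is usually studied in Banach spaces or in complex Hilbert spaces, so we extend Theorem~\ref{th:newton} to both settings. In a Banach space $X$, a Markushevich basis consists of vectors $a_i$ with dense span and biorthogonal functionals $b_i\in X^*$ which separate points. It is \emph{strong} if \eqref{eq:strong} holds for all $S$, where $y^i=b_i(y)$.

The proof of \eqref{eq:half} used that a half-line has a single boundary point, and so it does not carry over to complex multipliers. We replace it by a maximum principle for penalized least squares. It is related to the representation of weighted least squares solutions as convex combinations of basic solutions \cite{BT}.

Let $H$ be a real or complex Hilbert space, $z\in H$ and $n\in\N$. For a closed subspace $W$ and $\lambda\in[0,\infty]^n$, put
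\[
\rho_W(\lambda):=\inf_{w\in W,\ c_1,\dots,c_n}\Big\{\Big\|z-w-\sum_{i=1}^nc_ia_i\Big\|^2+\sum_{i=1}^n\lambda_i|c_i|^2\Big\}.
\]
Here $\lambda_i=\infty$ means that $c_i=0$ and that the corresponding term is omitted. We write $\rho_0$ when $W=\{0\}$.

\begin{lemma}\label{lem:max}
For all $\lambda\in[0,\infty]^n$ we have $\rho_0(\lambda)-\rho_{V_n}(\lambda)\le\gamma_n(z)$.
\end{lemma}
\begin{proof}
Write $V=V_n$. If $\lambda\in\{0,\infty\}^n$ and $S=\{i:\lambda_i=0\}$, then $\rho_W(\lambda)=\dist(z,L_S+W)^2$ and the inequality holds. So it is enough to show that a component $\lambda_j=t\in(0,\infty)$ can be replaced by $0$ or $\infty$ without decreasing $\rho_0-\rho_V$.

Fix the other components and regard $\rho_W$ as a function of $\lambda_j$. The function
\[
q_W(y):=\inf_{w\in W,\ (c_i)_{i\ne j}}\Big\{\Big\|y-w-\sum_{i\ne j}c_ia_i\Big\|^2+\sum_{i\ne j}\lambda_i|c_i|^2\Big\}
\]
is the squared distance from $(y,0)$ to a linear subspace of a product Hilbert space. Hence it is a nonnegative quadratic form, and clearly $q_V\le q_0$. Minimizing $q_W(z-ca_j)+t|c|^2$ over the scalar $c$ gives
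\[
\rho_W(t)=(1-\mu_W)\rho_W(\infty)+\mu_W\rho_W(0),\qquad\mu_W:=\frac{q_W(a_j)}{q_W(a_j)+t}.
\]
This includes the case $q_W(a_j)=0$, in which $\rho_W$ is constant. Since $\mu_V\le\mu_0$ and $\rho_V(0)\le\rho_V(\infty)$, we conclude that
\[
\rho_0(t)-\rho_V(t)\le(1-\mu_0)\big(\rho_0(\infty)-\rho_V(\infty)\big)+\mu_0\big(\rho_0(0)-\rho_V(0)\big).
\]
The right hand side is at most the larger of the two differences.
\end{proof}

\begin{theorem}\label{th:ext}
\begin{enumerate}[(i)]
\item For a Markushevich basis of a real Banach space $X$, being strong is equivalent to each of items (ii) and (iii) of Theorem~\ref{th:newton}, read with $y\in X$ and $g\in X^*$.
\item For a Markushevich basis of a complex Hilbert space, hereditary completeness is equivalent to item (iii) of Theorem~\ref{th:newton}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the following form of the Bishop--Phelps theorem \cite[Theorem 2]{BP}: if $C$ is a nonempty closed convex subset of a real Banach space and $y\notin C$, then there are $p\in C$ and $g\in X^*$ with $g(p)=\sup_Cg<g(y)$. This gives Lemma~\ref{lem:box}(i), and the proof of Lemma~\ref{lem:box}(ii) is unchanged. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) of Theorem~\ref{th:newton} used only that lemma and \eqref{eq:disjoint}, which follows from \eqref{eq:strong}. Conversely, item (iii) implies \eqref{eq:disjoint}, and this implies \eqref{eq:strong} by the Hahn--Banach theorem.

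(ii) Item (iii) implies hereditary completeness as before. For the converse, let $y,g\in H$, $z=y+g$ and $m_i=|y^i\ip{a_i}{g}|$. For $i\le n$ choose $\lambda_i=|\ip{a_i}{g}|/|y^i|$ if $y^i\ne0$, and $\lambda_i=\infty$ otherwise. Taking $c_i=y^i$ and $w=y-\sum_{i\le n}y^ia_i\in V_n$ shows that
\[
\rho_{V_n}(\lambda)\le\|g\|^2+\sum_{i\le n}m_i.
\]
On the other hand, $\|v\|^2\ge2\re\ip{v}{g}-\|g\|^2$ for every $v\in H$, and $\lambda_i|c_i|^2-2|c_i||\ip{a_i}{g}|\ge-m_i$ for every admissible $c_i$. With $v=z-\sum_{i\le n}c_ia_i$, these inequalities give
\[
\rho_0(\lambda)\ge2\re\ip{y}{g}+\|g\|^2-\sum_{i\le n}m_i.
\]
By Lemma~\ref{lem:max}, every Markushevich basis therefore satisfies
\[
\re\ip{y}{g}\le\sum_{i=1}^n|y^i\ip{a_i}{g}|+\tfrac12\gamma_n(y+g),\qquad n\in\N.
\]
If it is hereditarily complete, then the last term tends to $0$ by Lemma~\ref{lem:dini}, whose proof is valid for complex scalars. Multiplying $g$ by a scalar of modulus one, we obtain \eqref{eq:abs}. Item (iii) follows from it as in the proof of Theorem~\ref{th:newton}.
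\end{proof}

\section{Conclusions}

For a simplicial cone in Hilbert space, the injectivity of the operators used by the semi-smooth Newton method is equivalent to Parseval's identity for absolutely convergent series. The validity of Moreau's decomposition in its finite dimensional form, for all signs of the generators, is equivalent to the injectivity of all the generalized Jacobians $J_d$. The second condition is strictly stronger, although in terms of multipliers the two differ only as $[0,1]$ differs from $[-\varepsilon,1]$.

We do not know whether the criterion by Parseval's identity holds in complex Banach spaces, where neither of our proofs applies. Another open question is whether the behaviour in Theorem~\ref{th:example}(i) can occur for systems of exponentials or of reproducing kernels, such as those studied in \cite{BBB}.

\end{document}
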